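\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Exact Anytime Regret for Brownian Experts\\ with Any Constant Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about prediction with experts' advice is how much the player loses by not knowing the time horizon. Harvey, Liaw and Portella showed that, when the gains are $n$ independent Brownian motions, an anytime player can match the fixed-time regret $\sqrt{2t\ln n}$ to leading order as $n\to\infty$.

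In this paper, we characterize the minimax anytime regret exactly, for every $n$ and every constant covariance matrix. It exceeds the fixed-time minimax regret of the same instance by less than $\sqrt t$, and the same holds for quantile regret. For independent experts it equals
\[
\sqrt{t\,\big(2\ln n+\ln\ln n-\ln\pi+o(1)\big)},
\]
and at this precision no constant covariance is harder. The same constants give the optimal almost-sure asymptotic regret against i.i.d.\ centered gains in discrete time. The main tool is a dimension-free energy inequality for the occupation densities of stopped Brownian motion.
\end{abstract}

\section{Introduction}

In the experts' problem, a player repeatedly spreads a unit of probability over $n$ experts and collects the corresponding average of their gains. Its \emph{regret} is the amount by which it trails the best expert. Its \emph{$\varepsilon$-quantile regret} is the amount by which it trails the expert of rank $\lceil\varepsilon n\rceil$. A \emph{fixed-time} player has to control these quantities at one known time, while an \emph{anytime} player has to control them at all times.

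\citet{HLP22} compared the two requirements in a model where the cumulative gains are correlated Brownian motions. For independent experts, they gave a strategy whose regret is almost surely at most $\lambda(3n-1)\sqrt t$ for all $t$. Here $\lambda(\alpha)$ solves $\int_0^\lambda\int_0^s e^{r^2/2}\dd r\dd s=\alpha+1$, so that
\begin{equation}\label{eq:old}
\lambda(3n-1)^2=2\ln n+2\ln\ln n+O(1).
\end{equation}
This agrees with the fixed-time value to leading order. For general correlations, they proved an anytime $\varepsilon$-quantile regret bound of $2(3+\sqrt{2\ln(1/\varepsilon)})\sqrt t$.

Their theorem on independent experts raises two questions. The first is what the optimal anytime constant is. The second is whether anytime and fixed-time regret are close because of independence or for a more general reason. If the gains have covariance $\Sigma$, the fixed-time minimax regret is $w(\Sigma)\sqrt t$, where $w(\Sigma)=\E\max_i Z_i$ for $Z\sim N(0,\Sigma)$. This can be far below $\sqrt{2t\ln n}$. For example, $w(\Sigma)=O(1)$ when $\Sigma_{ij}=e^{-|i-j|/n}$. A bound in terms of $n$ alone does not see this, and the doubling trick loses a constant factor.

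\subsection{Our Contributions}

We answer both questions. All continuous-time guarantees below hold almost surely for all $t>0$ at once.

\begin{itemize}
\item \textbf{Exact regret for every covariance.} The minimax anytime constant is the value of a linear program over Gaussian space, and it lies in $[w(\Sigma),w(\Sigma)+1)$ (Theorem~\ref{thm:main}). So not knowing the horizon costs less than $\sqrt t$, whatever $n$ and $\Sigma$ are. The theorem applies to every monotone, translation-equivariant function of the regret vector.

\item \textbf{Sharp regret with independent experts.} For $\Sigma=I$, the square of the minimax constant is $2\ln n+\ln\ln n-\ln\pi+o(1)$. This replaces \eqref{eq:old} by the optimal value, and the upper bound holds for every $\Sigma$. With $n/k$ in place of $n$, the same formula gives the worst case over $\Sigma$ of the regret to the $k$-th best expert (Theorem~\ref{thm:sharp}).

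\item \textbf{All quantiles at once.} For each $\Sigma$, one strategy matches the fixed-time value of every quantile up to a lower-order term. For independent experts the excess is $o(1)\sqrt t$, uniformly over the quantiles (Theorem~\ref{thm:quantile}).

\item \textbf{Discretization.} Against bounded i.i.d.\ centered gains, the continuous-time constant is exactly the optimal almost-sure bound on $\limsup_t\mathrm{Regret}(t)/\sqrt t$ (Theorem~\ref{thm:discrete}).
\end{itemize}

Our strategies are defined through an optimal stopping problem, and we do not claim that they can be computed efficiently. We also do not treat fully adaptive covariances, apart from Remark~\ref{rem:adaptive}. In particular, we sharpen the quantile bound of \citet{HLP22} only when the covariance is constant.

\subsection{Related Work}

\paragraph{Optimal regret in fixed and anytime settings.}
For adversarial gains in $[-1,1]$, the fixed-time rate $\sqrt{2T\ln n}$ is asymptotically optimal \citep{CB97}. Exact solutions concern few experts, most recently five \citep{CD26}. \citet{HLPR23} solved the anytime problem for two experts, where the constant is $\lambda(0)\approx1.3069$. The continuous model we use is the variant by \citet{HLP22} of a model of \citet{Freund09}. A bound of the form $(1+o(1))\sqrt{2t\ln n}$ against adaptive adversaries would not imply our results, which depend on $\Sigma$ or resolve lower-order terms.

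\paragraph{Quantile regret.}
This notion is due to \citet{CFH09}. \citet{Negrea21} showed that its worst-case order is $\sqrt{t\ln(1/\varepsilon)}$. A bound similar to that of \citet{HLP22} follows from \citet{ZCP22}, and \citet{FHPQW26} give second-order bounds.

\paragraph{Connection to optimal stopping.}
The equivalence between regret bounds and martingale inequalities, with a value function serving as the potential, is developed by \citet{RS17} and \citet{FRS18}. Writing optimal stopping as a linear program over occupation measures is also known \citep{CS02}. We use both ideas. The best constant in $\E|B(\tau)|\le c\,\E\sqrt\tau$ in one dimension is due to \citet{Davis76}, and \citet{Davis78} studied the Euclidean norm in high dimensions. \citet{Portella24} studies the maximum norm, motivated by the experts' problem. Our lower bound for independent experts stops at a square-root boundary, as in \citet{Breiman67} and \citet{HLPR23}, and the crossing rate behind it goes back to \citet{DE56}. The new ingredients are the energy inequality of Lemma~\ref{lem:energy} and its combination with hypercontractivity in Lemma~\ref{lem:sharp}.

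\subsection{Basic Notation}

Let $\Delta_n$ be the probability simplex, $\ones$ the all-ones vector, and $[a]_+=\max\{a,0\}$. For $x\in\R^n$, we write $|x|$ and $|x|_\infty$ for the Euclidean and maximum norms, and $x_{(k)}$ for the $k$-th largest entry. The standard normal density on $\R$ is $\varphi$. The standard Gaussian measure on $\R^n$ is $\gamma$, we put $\gamma(f)=\int f\dd\gamma$, and $\|\cdot\|_p$ is the norm of $L^p(\gamma)$. The class $C_b^\infty$ consists of bounded smooth functions whose derivatives are all bounded. Finally,
\[
\cL f(y)=\sum_{i=1}^n\big(\partial_{ii}f(y)-y_i\partial_if(y)\big),\qquad \cK f=f+\cL f.
\]
The operator $\cL$ generates the Ornstein--Uhlenbeck semigroup $(P_s)_{s\ge0}$, and $f_j$ denotes the Hermite component of $f$ of degree $j$. Appendix~\ref{app:ou} lists the standard facts that we use about these objects.

\section{The Continuous Prediction Problem}

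Let $B$ be a standard Brownian motion in $\R^n$. Let $W$ be an $n\times n$ matrix whose rows $w_1,\dots,w_n$ are unit vectors. The \textbf{gain process} is $G(t)=WB(t)$, and its covariance $\Sigma=WW^{\mathsf T}$ is known to the player. Throughout, $Z\sim N(0,\Sigma)$. A \textbf{strategy} is an adapted left-continuous process $p(t)\in\Delta_n$. The \textbf{player gain} and the \textbf{regret vector} are
\[
A(t)=\int_0^t\langle p(s),\mathrm dG(s)\rangle,\qquad R(t)=G(t)-A(t)\ones .
\]
The process $A$ is a martingale with quadratic variation at most $t$. This is the model of \citet{HLP22} with constant covariance. Our upper bounds use only that $\mathrm d[G_i,G_j]_t=\Sigma_{ij}\dd t$, so they also allow $W$ to vary while $\Sigma$ stays fixed.

A \textbf{benchmark} is a function $F\colon\R^n\to\R$ that is non-decreasing in each coordinate and satisfies $F(x+a\ones)=F(x)+a$ for all $a\in\R$. The choice $F(x)=x_{(1)}$ gives the usual regret, and $F(x)=x_{(k)}$ gives quantile regret. Every benchmark is $1$-Lipschitz for $|\cdot|_\infty$, and its gradient lies in $\Delta_n$ wherever it exists. The \textbf{anytime constant} is
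\[
c(F,\Sigma)=\inf\Big\{a:\ \text{some strategy has, almost surely, }F\big(R(t)/\sqrt t\big)\le a\text{ for all }t>0\Big\}.
\]
We write $c_k(\Sigma)$ when $F(x)=x_{(k)}$.

The corresponding constant for a single known time $T$ is $\E F(Z)$. Indeed, every strategy has $\E F(R(T)/\sqrt T)=\E F(Z)$, because $\E A(T)=0$. Conversely, for smooth $F$, playing the gradient of $x\mapsto\sqrt T\,\E F\big((x+G(T-t))/\sqrt T\big)$ at $x=G(t)$ gives $F(R(T)/\sqrt T)=\E F(Z)$ by It\^o's formula. A general benchmark is a uniform limit of smooth ones.

\section{Minimax Anytime Regret via Occupation Densities}\label{sec:exact}

In this section, we compute $c(F,\Sigma)$ and compare it with $\E F(Z)$. The operator $\cK$ enters through the identity
\begin{equation}\label{eq:heat}
\Big(\partial_t+\frac12\sum_i\partial_{ii}\Big)\Big(\sqrt t\,\psi\big(x/\sqrt t\big)\Big)=\frac{(\cK\psi)(x/\sqrt t)}{2\sqrt t}.
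\end{equation}

\begin{definition}
A function $\rho\in C_b^\infty$ is \textbf{admissible} if $\rho>0$, $\gamma(\rho)=1$ and $\cK\rho\ge0$. For Lipschitz $f\colon\R^n\to\R$, set
\[
\Lambda(f)=\sup\{\gamma(f\,\cK\rho):\rho\text{ is admissible}\}.
\]
\end{definition}

One should think of $\rho$ as the density of $B(t)/\sqrt t$ before the game is stopped, and of $\cK\rho$ as its density when the game stops. Since $\gamma(\cL\rho)=0$, the function $\cK\rho$ is a probability density. Hence $\Lambda$ is monotone and $\Lambda(f+a)=\Lambda(f)+a$ for constants $a$. Taking $\rho=1$ shows that $\Lambda(f)\ge\gamma(f)$.

The only positive eigenvalue of $\cK$ belongs to the constants. As both $\rho$ and $\cK\rho$ are non-negative, this limits how much $\rho$ can oscillate, in any dimension.

\begin{lemma}[Energy inequality]\label{lem:energy}
Every admissible $\rho$ satisfies
\begin{equation}\label{eq:energy}
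\sum_{j\ge2}(j-1)\|\rho_j\|_2^2\le1\qquad\text{and}\qquad\|\nabla\rho\|_2\le5 .
\end{equation}
Every Lipschitz $f$ satisfies
\begin{equation}\label{eq:deficit}
\Lambda(f)\le\gamma(f)+\sqrt{\|\nabla f\|_2^2-\Var_\gamma f}.
\end{equation}
In particular, if $f$ is $1$-Lipschitz and $x\in\R$, then
\begin{equation}\label{eq:tail}
\Lambda([f-x]_+)\le\gamma([f-x]_+)+\sqrt{\gamma(f>x)}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\rho_0=1$ and $\cK\rho=\sum_j(1-j)\rho_j$. Therefore
\[
0\le\gamma(\rho\,\cK\rho)=1-\sum_{j\ge2}(j-1)\|\rho_j\|_2^2,
\]
which is the first claim. It implies
\[
\|\rho_1\|_1\le\|\rho\|_1+1+\Big\|\sum_{j\ge2}\rho_j\Big\|_2\le3 .
\]
Since $\rho_1$ is linear, $\|\rho_1\|_2^2=\frac\pi2\|\rho_1\|_1^2$. Using $j\le2(j-1)$ for $j\ge2$, we get $\|\nabla\rho\|_2^2=\sum_jj\|\rho_j\|_2^2\le9\pi/2+2\le25$.

By the Cauchy--Schwarz inequality and the first claim,
\[
\gamma(f\,\cK\rho)=\gamma(f)-\sum_{j\ge2}(j-1)\gamma(f_j\rho_j)\le\gamma(f)+\Big(\sum_{j\ge2}(j-1)\|f_j\|_2^2\Big)^{1/2}.
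\]
The last sum equals $\|\nabla f\|_2^2-\Var_\gamma f$, which proves \eqref{eq:deficit}. For \eqref{eq:tail}, note that $|\nabla[f-x]_+|$ is almost everywhere at most the indicator of $\{f>x\}$.
\end{proof}

The next lemma shows that admissible densities account for all stopping rules.

\begin{lemma}\label{lem:stop}
Let $f$ be Lipschitz and let $\tau>0$ be a bounded stopping time. Then
\[
\E\big[\sqrt\tau\,f\big(B(\tau)/\sqrt\tau\big)\big]\le\Lambda(f)\,\E\sqrt\tau .
\]
\end{lemma}

\begin{proof}
Define probability measures $\nu$ and $\bar\nu$ on $\R^n$ by
\[
\nu(\psi)=\frac{\E\big[\sqrt\tau\,\psi(B(\tau)/\sqrt\tau)\big]}{\E\sqrt\tau},\qquad
\bar\nu(\psi)=\frac1{\E\sqrt\tau}\,\E\int_0^\tau\psi\big(B(t)/\sqrt t\big)\frac{\mathrm dt}{2\sqrt t}.
\]
The measure $\nu$ has a finite first moment. If $\tau\le T$, then $\bar\nu\le(\sqrt T/\E\sqrt\tau)\,\gamma$, so $\bar\nu$ has a bounded density $\bar\rho$ with respect to $\gamma$. For $\psi\in C_b^\infty$, It\^o's formula and \eqref{eq:heat} give $\nu(\psi)=\bar\nu(\cK\psi)$. Here the boundary term vanishes as $t\downarrow0$, and the stochastic integral has a bounded integrand.

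For $s>0$, the function $\rho=P_s\bar\rho$ is positive, lies in $C_b^\infty$ and has mean one. For $\psi\in C_b^\infty$,
\[
\gamma(\psi\,\cK\rho)=\gamma(\rho\,\cK\psi)=\bar\nu(\cK P_s\psi)=\nu(P_s\psi).
\]
Thus $\cK\rho\dd\gamma$ is the law of $e^{-s}X+\sqrt{1-e^{-2s}}\,\xi$, where $X\sim\nu$ and $\xi\sim\gamma$ are independent. So $\rho$ is admissible and $\nu(P_sf)\le\Lambda(f)$. Letting $s\downarrow0$ gives $\nu(f)\le\Lambda(f)$.
\end{proof}

For instance, the two lemmas show that $\E f(B(\tau))\le(\E f(B(1))+1)\,\E\sqrt\tau$ for every norm $f\le|\cdot|$ and every bounded stopping time $\tau>0$.

\subsection{Algorithm}

Fix a benchmark $F$. For $a\in\R$, $t>0$ and $x\in\R^n$, define
\[
\Psi_a(t,x)=\sqrt t\,\big(F(x/\sqrt t)-a\big),\qquad V_a(t,x)=\sup_\tau\E\,\Psi_a\big(t+\tau,\,x+G(\tau)\big),
\]
where $\tau\ge0$ ranges over bounded stopping times. The player follows the gradient of a smoothed version of $V_a$.

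\begin{lemma}\label{lem:potential}
Suppose that $V_a(1,0)<\infty$, and let $\delta>0$. There is a smooth benchmark $u\ge F-a-\delta$, with bounded derivatives of every positive order, such that $\Phi(t,x)=\sqrt t\,u(x/\sqrt t)$ satisfies
\begin{equation}\label{eq:bhi}
\partial_t\Phi+\tfrac12\tr(\Sigma\nabla_x^2\Phi)\le0 .
\end{equation}
The strategy given by $p(t)=\nabla u(G(t)/\sqrt t)$ for $t>0$, with $p(0)$ arbitrary, has $F(R(t)/\sqrt t)\le a+\delta$ for all $t>0$, almost surely. Hence $c(F,\Sigma)\le a$.
\end{lemma}

\begin{proof}
Write $V=V_a$. Each function $x\mapsto\E\Psi_a(t+\tau,x+G(\tau))$ is a benchmark. So $V(1,\cdot)$ is finite everywhere and is a benchmark. Taking $\tau=0$ gives $V(1,\cdot)\ge F-a$. By Brownian scaling, $V(t,x)=\sqrt t\,V(1,x/\sqrt t)$. We also have
\begin{equation}\label{eq:dpp}
\E V(t+h,x+G(h))\le V(t,x)\qquad\text{for }h>0.
\end{equation}
To see this, divide a large cube into finitely many small cubes, and wait until time $h$. If $x+G(h)$ is in a small cube, continue with a near-optimal stopping rule for its center. Otherwise stop. The payoffs and $V$ are $1$-Lipschitz in space, so the value of this rule can be made arbitrarily close to the left side of \eqref{eq:dpp}.

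Let $\xi\sim\gamma$ be independent of $B$. Put $\beta=\E|\xi|_\infty$, $\eta=\delta/(2\beta)$ and
\[
u(x)=\E V(1,x+\eta\xi)-\eta\beta .
\]
This is a Gaussian smoothing of a Lipschitz function, so it has the stated regularity. It is a benchmark, and $u\ge V(1,\cdot)-2\eta\beta\ge F-a-\delta$. By scaling, $\Phi(t,x)=\E V(t,x+\eta\sqrt t\,\xi)-\eta\beta\sqrt t$. From \eqref{eq:dpp} and the Lipschitz property,
\[
\E\Phi(t+h,x+G(h))\le\E V\big(t,x+\eta\sqrt{t+h}\,\xi\big)-\eta\beta\sqrt{t+h}\le\Phi(t,x).
\]
Differentiating at $h=0$ gives \eqref{eq:bhi}.

The process $p(t)=\nabla_x\Phi(t,G(t))$ is continuous on $(0,\infty)$ and lies in $\Delta_n$. For $0<s<t$, It\^o's formula and \eqref{eq:bhi} give
\[
\Phi(t,G(t))-\Phi(s,G(s))\le A(t)-A(s).
\]
Moreover $|\Phi(s,G(s))|\le\sqrt s\,|u(0)|+|G(s)|_\infty\to0$ as $s\downarrow0$. Hence
\[
A(t)\ge\Phi(t,G(t))\ge\sqrt t\,\big(F(G(t)/\sqrt t)-a-\delta\big).
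\]
This is the claim, because $F(R(t)/\sqrt t)=F(G(t)/\sqrt t)-A(t)/\sqrt t$.
\end{proof}

\begin{remark}\label{rem:adaptive}
If $F$ is convex, then so is $u$. In that case $\nabla_x^2\Phi$ is positive semidefinite and annihilates $\ones$. The same guarantee therefore holds for every adaptively chosen covariance $\Sigma(t)$ such that $x^{\mathsf T}\Sigma(t)x\le x^{\mathsf T}\Sigma x$ whenever $\langle x,\ones\rangle=0$.
\end{remark}

\subsection{A matching lower bound}

From now on, let $f(y)=F(Wy)$. This function is $1$-Lipschitz for the Euclidean norm. Each admissible density defines a randomized stopping rule that no player can beat.

\begin{lemma}\label{lem:lower}
We have $c(F,\Sigma)\ge\Lambda(f)$.
\end{lemma}

\begin{proof}
Suppose that a strategy guarantees the constant $a$. Let $\rho$ be admissible, and set $\kappa=\cK\rho$. Let $Y_s=e^{-s}B(e^{2s})$ and $\hat A_s=A(e^{2s})$. The guarantee says that $\hat A_s\ge e^s(f(Y_s)-a)$. For $s\ge0$, define
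\[
D_s=\exp\Big(-\int_0^s\frac{\kappa}{\rho}(Y_r)\dd r\Big),\qquad M_s=\rho(Y_0)D_s .
\]
The process $e^sD_s\rho(Y_s)$ has zero drift and is bounded on bounded intervals, so it is a martingale. Thus $\E[D_s\rho(Y_s)\mid Y_0]=e^{-s}\rho(Y_0)$. Since $Y$ is reversible, it follows that
\begin{equation}\label{eq:fk}
\E[M_s\mid Y_s]=e^{-s}\rho(Y_s).
\end{equation}
The process $M$ is bounded, continuous and non-increasing, and $\hat A$ is a square-integrable martingale. Integration by parts gives, for each $S>0$,
\[
\E[M_0\hat A_0]=\E[M_S\hat A_S]+\E\int_0^S\frac\kappa\rho(Y_s)\,M_s\hat A_s\dd s
\ \ge\ \gamma\big(\rho\,(f-a)\big)+S\,\gamma\big(\kappa\,(f-a)\big).
\]
The inequality uses the guarantee and \eqref{eq:fk}. Letting $S\to\infty$ yields $\gamma(\kappa f)\le a$.
\end{proof}

We can now combine the lemmas.

\begin{theorem}\label{thm:main}
For every $n$, every $\Sigma$ and every benchmark $F$, we have $c(F,\Sigma)=\Lambda(f)$. Moreover, with $v=\Var F(Z)$,
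\[
0\le c(F,\Sigma)-\E F(Z)\le\min\big\{\sqrt{1-v},\ 3v^{1/4}\big\}<1 .
\]
In particular, some strategy almost surely satisfies
\[
\max_iR_i(t)\le\Big(\E\max_iZ_i+1\Big)\sqrt t\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
Let $a=\Lambda(f)$, which is finite by \eqref{eq:deficit}. Given a bounded stopping time $\tau$, apply it to the increments of $B$ after time $1$. This defines a bounded stopping time $\sigma\ge1$, and by Lemma~\ref{lem:stop},
\[
\E\Psi_a(1+\tau,G(\tau))=\E\Psi_a(\sigma,G(\sigma)-G(1))\le\E\Psi_a(\sigma,G(\sigma))+\E|G(1)|_\infty\le\E|G(1)|_\infty .
\]
Thus $V_a(1,0)<\infty$. Lemmas~\ref{lem:potential} and~\ref{lem:lower} now give $c(F,\Sigma)=\Lambda(f)$.

We know that $\Lambda(f)\ge\gamma(f)=\E F(Z)$. Since $|\nabla f|\le1$, we have $v\le1$, and \eqref{eq:deficit} gives the bound $\sqrt{1-v}$. For $x>0$, \eqref{eq:tail} and Chebyshev's inequality give
\[
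\Lambda(f)-\gamma(f)\le x+\Lambda\big([f-\gamma(f)-x]_+\big)\le x+\sqrt v+\sqrt v/x .
\]
Take $x=v^{1/4}$, or let $x\downarrow0$ if $v=0$.
\end{proof}

The constant $1$ cannot be replaced by $1/2$. For two experts with $G_2=-G_1$, the gap is $\lambda(0)-\sqrt{2/\pi}\approx0.509$ \citep{Davis76,HLPR23}.

\subsection{Discretization}

Let $g_1,g_2,\ldots\in\R^n$ be bounded i.i.d.\ gain vectors with mean zero and covariance $\Sigma$. In round $t$, the player chooses $p_t\in\Delta_n$ before seeing $g_t$. Put $G_t=\sum_{s\le t}g_s$, $A_t=\sum_{s\le t}\langle p_s,g_s\rangle$ and $R_t=G_t-A_t\ones$. The potential of Lemma~\ref{lem:potential} works in this game without change. The proof of the next theorem is in Appendix~\ref{app:discrete}.

\begin{theorem}\label{thm:discrete}
For each $\delta>0$, some player has $\limsup_tF(R_t/\sqrt t)\le c(F,\Sigma)+\delta$ almost surely. Every player has $\limsup_tF(R_t/\sqrt t)\ge c(F,\Sigma)$ almost surely.
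\end{theorem}

\section{Quantile Regret Bounds for a Given Covariance}\label{sec:quantile}

Let $\mu_k=\E Z_{(k)}$. Every strategy has $\E R_{(k)}(t)=\mu_k\sqrt t$, so even a player who knows $k$ and $t$ cannot guarantee less than $\mu_k\sqrt t$. Jensen's inequality and $ke^{sZ_{(k)}}\le\sum_ie^{sZ_i}$ for $s>0$ give $\mu_k\le\sqrt{2\ln(n/k)}$. To approach all these values with one strategy, we combine the quantiles into a single benchmark. For independent experts we need the following fact, proved in Appendix~\ref{app:order}.

\begin{lemma}\label{lem:order}
If $\Sigma=I$, then $\E\max_k|Z_{(k)}-\mu_k|^2\to0$ as $n\to\infty$.
\end{lemma}

\begin{theorem}\label{thm:quantile}
For every $\Sigma$, some strategy almost surely satisfies
\[
R_{(k)}(t)\le\Big(\mu_k+3+2\sqrt{\ln(3+|\mu_k|)}\Big)\sqrt t\qquad\text{for all }k\text{ and }t .
\]
There is also a sequence $\delta_n\to0$ such that, for $\Sigma=I$, some strategy almost surely satisfies $R_{(k)}(t)\le(\mu_k+\delta_n)\sqrt t$ for all $k$ and $t$.
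\end{theorem}

\begin{proof}
For $j\in\mathbb Z$, put $d_j=2\sqrt{\ln(2+|j|)}$. Consider the benchmark
\[
F(x)=\max_k\big(x_{(k)}-\mu_k-d_{\lceil\mu_k\rceil}\big).
\]
For each value $j$ of $\lceil\mu_k\rceil$, let $k_j$ be the smallest index with that value, and let $X_j=Z_{(k_j)}-\mu_{k_j}$. If $\lceil\mu_k\rceil=j$, then $Z_{(k)}-\mu_k\le X_j+1$. Gaussian concentration gives $\E[X_j-d_j]_+\le e^{-d_j^2/2}/d_j$. Therefore
\[
\E F(Z)\le1+\frac1{2\sqrt{\ln2}}\sum_{j\in\mathbb Z}\frac1{(2+|j|)^2}\le2 .
\]
By Theorem~\ref{thm:main}, $c(F,\Sigma)<3$, which proves the first claim.

For the second claim, take $F(x)=\max_k(x_{(k)}-\mu_k)$. By Lemma~\ref{lem:order}, the mean and variance of $F(Z)$ tend to zero. So $c(F,I)\to0$ by Theorem~\ref{thm:main}, and we may take $\delta_n=c(F,I)+1/n$.
\end{proof}

\section{Sharp Continuous Regret with Independent Experts}

We now find the worst case of $c_k(\Sigma)$ over $\Sigma$. Let $m=n/k\ge5$, and let $b>1$ solve
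\[
m\,b\,\varphi(b)=1 .
\]
Then $b^2=2\ln m+\ln b^2-\ln(2\pi)$, and so
\begin{equation}\label{eq:b}
b^2=2\ln m+\ln\ln m-\ln\pi+o(1).
\end{equation}
All asymptotic notation in this section refers to $m\to\infty$ and is uniform in $n$, $k$ and $\Sigma$.

Let $q(y)=(Wy)_{(k)}$, so that $c_k(\Sigma)=\Lambda(q)$. For $x>0$, apply Markov's inequality to the number of coordinates above $x$. This gives $\gamma(q>x)\le m\varphi(x)/x$, and integrating gives $\gamma([q-x]_+)\le m\varphi(x)/x^2$. For $M\ge0$ we have $m\varphi(b+M/b)\le e^{-M}/b$. Hence \eqref{eq:tail} yields
\begin{equation}\label{eq:qtail}
b\,\Lambda\big([q-b-M/b]_+\big)\le e^{-M/2}+e^{-M}b^{-2}.
\end{equation}
With $M=0$, this already shows that $c_k(\Sigma)\le b+1/b+1/b^3$. The next lemma removes the term $1/b$. We prove it in Section~\ref{sec:proof}.

\begin{lemma}\label{lem:sharp}
We have $\Lambda(q)\le b+o(1/b)$.
\end{lemma}

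\begin{theorem}\label{thm:sharp}
If $m=n/k\ge5$, then $c_k(\Sigma)\le b+1/b+1/b^3$ for every $\Sigma$. As $m\to\infty$,
\[
\sup_\Sigma c_k(\Sigma)=\sqrt{2\ln m+\ln\ln m-\ln\pi+o(1)}.
\]
For $k=1$, independent experts attain this value:
\[
c_1(I)=\sqrt{2\ln n+\ln\ln n-\ln\pi+o(1)}.
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}, \eqref{eq:qtail} and Lemma~\ref{lem:sharp}. The lower bound is Proposition~\ref{prop:lower} below. Since $(b+o(1/b))^2=b^2+o(1)$, the formulas follow from \eqref{eq:b}.
\end{proof}

\citet{HLP22} conjectured that anytime regret $\sqrt{2t\ln n}$ is achievable with high probability against independent experts in discrete time. Theorems~\ref{thm:discrete} and~\ref{thm:sharp} settle this for large $t$. Against independent uniform $\pm1$ gains, a player can keep the regret below $(1+o(1))\sqrt{2t\ln n}$ for all large $t$, almost surely. The factor $1+o(1)$ is needed: for large $n$, every player exceeds $\sqrt{2t\ln n}$ infinitely often.

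\subsection{A matching lower bound}

\begin{proposition}\label{prop:lower}
Let $N=\lfloor m\rfloor$. Suppose that each $G_i$ is one of $B_1,\dots,B_N$, and that each of these is used at least $k$ times. Then $c_k(\Sigma)\ge b-o(1/b)$.
\end{proposition}

\begin{proof}
Fix $\eta>0$ and put $x=b-\eta/b$, so that $Nx\varphi(x)\to e^\eta$. Let $J(s)=\varphi(s)^{-1}\int_{-\infty}^s\varphi$. For $y\le x$, define
\[
h(y)=1+\int_y^xJ(s)\dd s+\frac{x-y}{x^2}.
\]
Since $J'(s)=1+sJ(s)$, we have $h''(y)-yh'(y)=-1+y/x^2$. By l'H\^opital's rule, $h(0)\sim1/(x\varphi(x))$. Let $\alpha=(1-1/x)/h(0)$, so that $N\alpha\to e^\eta$.

For large $m$, we claim that $h''-yh'\le-\alpha h$ on $(-\infty,x]$. For $0\le y\le x$, this follows from $h(y)\le h(0)$. For $y<0$, the bound $J\le\sqrt{\pi/2}$ on the negative axis gives $h(y)\le h(0)+3|y|$. The claim then follows because $3\alpha\le x^{-2}$ for large $m$.

Let $Y_s=e^{-s}B_1(e^{2s})$. On $\{Y_0<x\}$, the process $e^{\alpha s}h(Y_s)$, stopped when $Y$ reaches $x$, is a non-negative supermartingale. As $h\ge1$, the probability that $Y$ stays below $x$ on $[0,s]$ is at most $Ce^{-\alpha s}$, where $C$ does not depend on $s$. Now set
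\[
\tau=\inf\Big\{t\ge1:\max_{j\le N}B_j(t)\ge x\sqrt t\Big\}.
\]
By independence, $\Prob(\sqrt\tau>e^s)\le C^Ne^{-N\alpha s}$. For large $m$ we have $N\alpha>1$, and thus $\E\sqrt\tau<\infty$.

For any strategy, the Burkholder--Davis--Gundy inequality now gives $\E\sup_{t\le\tau}|A(t)|<\infty$, so $\E A(\tau)=0$. Since $G_{(k)}=\max_{j\le N}B_j$, we obtain $\E R_{(k)}(\tau)\ge x\,\E\sqrt\tau$. Hence $c_k(\Sigma)\ge b-\eta/b$ for large $m$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sharp}}\label{sec:proof}

Fix $\theta\in(0,1)$ and $M\ge1$. Asymptotic notation below may depend on these two numbers, but it is uniform over the admissible density $\rho$. Write
\[
\kappa=\cK\rho,\qquad z_i=b\,(\langle w_i,y\rangle-b),
\]
so that $z_{(k)}=b(q-b)$. Our goal is to bound $\gamma(\kappa z_{(k)})$.

We construct a function $H$ that essentially dominates $e^{z_{(k)}}$, and a smooth function $r\ge\rho$. We then show that $H/r$ and $r$ both have mean at most about $1$ under $\kappa\dd\gamma$, and conclude by Jensen's inequality.

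\paragraph{Step 1: the function $H$.}
Choose a smooth $\omega\colon\R\to[0,1]$ that equals $1$ on $[-M,M]$, vanishes outside $[-M-1,M+1]$, and is monotone on each half-line. Put $\chi(z)=\int_{-\infty}^ze^s\omega(s)\dd s$. Then $\chi$ is non-negative and non-decreasing, and $\chi(z)+e^{-M}\ge e^{\min\{z,M\}}$. Choose also a smooth, concave, non-decreasing $\zeta\colon[0,\infty)\to[0,2e^M]$ that is the identity on $[0,e^M]$. Define
\[
\bar H=\frac1k\sum_{i=1}^n\chi(z_i),\qquad H=\zeta(\bar H).
\]
Both functions are in $C_b^\infty$. Since $\bar H\ge\chi(z_{(k)})$,
\begin{equation}\label{eq:dominate}
\min\{z_{(k)},M\}\le\ln(H+e^{-M}).
\end{equation}

Each $\langle w_i,y\rangle$ is standard normal under $\gamma$. So, for measurable $g\ge0$,
\begin{equation}\label{eq:marginal}
\frac1k\sum_i\gamma(g(z_i))=\frac mb\int g(z)\,\varphi(b+z/b)\dd z\le\frac1{b^2}\int g(z)e^{-z}\dd z .
\end{equation}
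Direct differentiation gives
\[
|\nabla\chi(z_i)|=b\,e^{z_i}\omega(z_i),\qquad
\cL\chi(z_i)=b^2e^{z_i}\omega'(z_i)-z_ie^{z_i}\omega(z_i).
\]
The properties of $\zeta$ give $H\le\bar H$, $|\nabla H|\le|\nabla\bar H|$ and $\cL H\le[\cL\bar H]_+$. We also have $\int\chi(z)e^{-z}\dd z=\int\omega<\infty$ and $\int[\omega']_+=1$. Hence \eqref{eq:marginal} implies
\begin{equation}\label{eq:H1}
\gamma(H)=O(b^{-2}),\qquad\|\nabla H\|_1=O(b^{-1}),\qquad\gamma([\cL H]_+)\le1+O(b^{-2}).
\end{equation}
Finally, integrating by parts and using $\gamma(\cL H)=0$,
\begin{equation}\label{eq:H2}
\|\nabla H\|_2^2=\gamma\big((2e^M-H)\,\cL H\big)\le2e^M\gamma([\cL H]_+)=O(1).
\end{equation}

\paragraph{Step 2: the function $r$.}
Let $r=e^\theta P_\theta\rho+\theta$. Since $\partial_s(e^sP_s\rho)=e^sP_s\kappa\ge0$, we have
\begin{equation}\label{eq:r1}
r\ge\rho+\theta\qquad\text{and}\qquad\cK r=e^\theta P_\theta\kappa+\theta\ge0 .
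\end{equation}
The Hermite expansion gives
\begin{equation}\label{eq:r2}
\gamma(\kappa r)=\theta+e^\theta\sum_{j\ge0}(1-j)e^{-j\theta}\|\rho_j\|_2^2\le\theta+e^\theta .
\end{equation}
Put $\ell=1+e^{2\theta}>2$. As $\nabla r=P_\theta\nabla\rho$, hypercontractivity and \eqref{eq:energy} give
\begin{equation}\label{eq:r3}
\|\nabla r\|_\ell\le\big\|P_\theta|\nabla\rho|\big\|_\ell\le\|\nabla\rho\|_2\le5 .
\end{equation}

\paragraph{Step 3: the quotient $H/r$.}
This function is in $C_b^\infty$, and
\[
\cK\Big(\frac Hr\Big)=\frac1r\Big(H+\cL H-H\frac{\cL r}r-\frac{2\langle\nabla H,\nabla r\rangle}r+\frac{2H|\nabla r|^2}{r^2}\Big).
\]
By \eqref{eq:r1}, we have $-\cL r/r\le1$, $r\ge\theta$ and $0\le\rho/r\le1$. Therefore
\[
\gamma\Big(\kappa\frac Hr\Big)=\gamma\Big(\rho\,\cK\frac Hr\Big)\le\gamma([\cL H]_+)+2\gamma(H)+\frac2\theta\gamma\big(|\nabla H||\nabla r|\big)+\frac2{\theta^2}\gamma\big(H|\nabla r|^2\big).
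\]
H\"older's inequality bounds the last two integrals:
\begin{align*}
\gamma\big(|\nabla H||\nabla r|\big)&\le\|\nabla H\|_1^{1-2/\ell}\,\|\nabla H\|_2^{2/\ell}\,\|\nabla r\|_\ell,\\
\gamma\big(H|\nabla r|^2\big)&\le\gamma(H)^{1-2/\ell}\,(2e^M)^{2/\ell}\,\|\nabla r\|_\ell^2 .
\end{align*}
Because $\ell>2$, both are $o(1)$ by \eqref{eq:H1}, \eqref{eq:H2} and \eqref{eq:r3}. Thus
\begin{equation}\label{eq:quot}
\gamma(\kappa H/r)\le1+o(1).
\end{equation}

\paragraph{Step 4: conclusion.}
Write the right side of \eqref{eq:dominate} as $\ln\big((H+e^{-M})/r\big)+\ln r$. Apply Jensen's inequality to each term under the probability measure $\kappa\dd\gamma$. By \eqref{eq:r2} and \eqref{eq:quot},
\[
\gamma\big(\kappa\min\{z_{(k)},M\}\big)\le\ln\big(1+e^{-M}/\theta+o(1)\big)+\ln(\theta+e^\theta).
\]
By \eqref{eq:qtail}, $\gamma(\kappa\,[z_{(k)}-M]_+)\le e^{-M/2}+o(1)$. Adding these bounds and taking the supremum over $\rho$, we get
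\[
b\,(\Lambda(q)-b)\le\ln\big(1+e^{-M}/\theta\big)+\ln(\theta+e^\theta)+e^{-M/2}+o(1).
\]
The first three terms are arbitrarily small if we choose $\theta$ small and then $M$ large. This proves Lemma~\ref{lem:sharp}.\qed

\appendix

\section{Properties of the Ornstein--Uhlenbeck Semigroup}\label{app:ou}

The semigroup is $P_sf(y)=\E f(e^{-s}y+\sqrt{1-e^{-2s}}\,\xi)$, where $\xi\sim\gamma$. The following facts are standard; see \citet{BGL14}.

\begin{fact}\leavevmode
\begin{enumerate}
\item The process $Y_s=e^{-s}B(e^{2s})$ is a stationary, reversible Markov process with marginal law $\gamma$ and generator $\cL$.
\item Each $P_s$ is self-adjoint on $L^2(\gamma)$. For $s>0$, it maps bounded measurable functions into $C_b^\infty$.
\item For $f,g\in C_b^\infty$, we have $\gamma(f\cL g)=-\gamma(\langle\nabla f,\nabla g\rangle)$, $\partial_sP_sf=\cL P_sf=P_s\cL f$, and $\nabla P_sf=e^{-s}P_s\nabla f$.
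\item Each $f\in L^2(\gamma)$ has an orthogonal expansion $f=\sum_{j\ge0}f_j$ with $\cL f_j=-jf_j$ and $P_sf_j=e^{-js}f_j$. Here $f_0=\gamma(f)$ and $f_1$ is linear. If $f$ is Lipschitz, then $\|\nabla f\|_2^2=\sum_jj\|f_j\|_2^2$.
\item (Nelson's hypercontractivity.) We have $\|P_sf\|_{1+e^{2s}}\le\|f\|_2$.
\item (Concentration.) If $f$ is $1$-Lipschitz, then $\gamma(f>\gamma(f)+x)\le e^{-x^2/2}$ for $x\ge0$.
\end{enumerate}
\end{fact}

\section{Missing Proofs of Section~\ref{sec:exact}}\label{app:discrete}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
\emph{Upper bound.} Let $a=c(F,\Sigma)$. The proof of Theorem~\ref{thm:main} shows that $V_a(1,0)<\infty$. Take $u$ and $\Phi$ from Lemma~\ref{lem:potential}, and play $p_{t+1}=\nabla u(G_t/\sqrt t)$ for $t\ge1$. With $y=x/\sqrt t$, the bounds on the derivatives of $u$ give
\[
\nabla_x^2\Phi=O(t^{-1/2}),\quad\nabla_x^3\Phi=O(t^{-1}),\quad\nabla_x\partial_t\Phi=O(|y|/t),\quad\partial_t^2\Phi=O\big((1+|y|^2)t^{-3/2}\big).
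\]
Taylor's theorem and \eqref{eq:bhi} yield
\[
\Phi(t+1,G_{t+1})-\Phi(t,G_t)\le\langle p_{t+1},g_{t+1}\rangle+D_t+e_t,
\]
where, for a constant $C$ independent of $t$,
\[
D_t=\tfrac12\tr\big((g_{t+1}g_{t+1}^{\mathsf T}-\Sigma)\nabla_x^2\Phi(t,G_t)\big),\qquad e_t=\frac Ct\Big(1+\frac{|G_t|^2}t\Big).
\]
The $D_t$ are martingale differences of size $O(t^{-1/2})$, and $\E e_t=O(1/t)$. So both $\sum_tD_t/\sqrt t$ and $\sum_te_t/\sqrt t$ converge almost surely. By Kronecker's lemma, $\sum_{t<T}(D_t+e_t)=o(\sqrt T)$. Hence $A_T\ge\Phi(T,G_T)-o(\sqrt T)$, and the claim follows from $u\ge F-a-\delta$.

\emph{Lower bound.} Fix $a<c(F,\Sigma)$ and $K>0$. By Lemma~\ref{lem:potential}, $V_a(1,0)=\infty$. So some bounded stopping time has $\E\Psi_a(1+\tau,G(\tau))>K+2$. By rounding up and dominated convergence, we may assume that $\tau\in\{0,h,\dots,Jh\}$, where $1/h$ is a power of two. Define
\[
U_J=\Psi_a(1+Jh,\cdot),\qquad U_j(x)=\max\big\{\Psi_a(1+jh,x),\ \E U_{j+1}(x+G(h))\big\}.
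\]
This is the backward recursion for optimal stopping on the grid, so $U_0(0)>K+2$.

Let $N$ be a large power of two. Define $U_j^N$ in the same way, with $G_{Nh}/\sqrt N$ in place of $G(h)$. By the central limit theorem and the boundedness of second moments, $G_{Nh}/\sqrt N$ converges to $G(h)$ in Wasserstein-$1$ distance. All the functions in the recursion are $1$-Lipschitz, so $U_j^N\to U_j$ uniformly, by backward induction. In particular, $U_0^N(0)\ge K+1$ for large $N$.

Apply the stopping rule that attains $U_0^N(0)$ to the gains after round $N$. This gives a stopping time $\sigma\in[N,(1+Jh)N]$. Let $\cF_N$ be the history through round $N$, and put
\[
X=\Psi_a\big(\sigma/N,R_\sigma/\sqrt N\big)=\sqrt{\sigma/N}\,\big(F(R_\sigma/\sqrt\sigma)-a\big).
\]
We have $R_\sigma=R_N+(G_\sigma-G_N)-(A_\sigma-A_N)\ones$ and $\E[A_\sigma-A_N\mid\cF_N]=0$. Thus, on the event $Q_N=\{|R_N|_\infty\le K\sqrt N\}$,
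\[
\E[X\mid\cF_N]\ge U_0^N(0)-K\ge1 .
\]
Since $R$ is a martingale with bounded increments, $\E[X^2\mid\cF_N]\le C'$ on $Q_N$, with $C'$ independent of $N$. By the Cauchy--Schwarz inequality, $\Prob(X>0\mid\cF_N)\ge1/C'$ on $Q_N$.

Fix $t_0$, and let $\mathcal E$ be the event that $F(R_t/\sqrt t)\le a$ for all $t\ge t_0$. For large $N$, we have shown that $\Prob(\mathcal E\mid\cF_N)\le1-1/C'$ on $Q_N$. By L\'evy's zero--one law, almost surely on $\mathcal E$ the event $Q_N$ fails for all large powers of two $N$. Fatou's lemma and Chebyshev's inequality give
\[
\Prob(\mathcal E)\le\liminf_N\Prob(Q_N^c)\le K^{-2}\sup_N\frac{\E|R_N|^2}N .
\]
The supremum is finite and $K$ is arbitrary, so $\Prob(\mathcal E)=0$. This holds for every $t_0$ and every $a<c(F,\Sigma)$, which proves the claim.
\end{proof}

\section{Missing Proofs of Section~\ref{sec:quantile}}\label{app:order}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
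Define $\psi\colon\R\to\R$ by $\Prob(Z_1>\psi(x))=e^x/(1+e^x)$. With $z=\psi(x)$,
\[
|\psi'(x)|=\frac{\Prob(Z_1>z)\,\Prob(Z_1\le z)}{\varphi(z)}.
\]
This is bounded and tends to $0$ as $|x|\to\infty$.

Take $n+1$ independent standard exponential variables. Let $S_k$ be the sum of the first $k$, and let $S_l'$ be the sum of the last $l$, where $l=n+1-k$. By the usual representation of uniform order statistics, we may take $Z_{(k)}=\psi(\ln(S_k/S'_l))$ for all $k$. Let $\bar z_k=\psi(\ln(k/l))$. The two arguments of $\psi$ differ by
\[
\xi_k=\ln(S_k/k)-\ln(S_l'/l).
\]
By the strong law of large numbers, $\max_k|\xi_k|$ is bounded in probability. Also, the maximum over those $k$ with $\min\{k,l\}\ge\sqrt n$ tends to $0$ in probability. For the remaining $k$, we have $|\ln(k/l)|\ge\ln(\sqrt n-1)\to\infty$. The two properties of $\psi'$ now show that $D=\max_k|Z_{(k)}-\bar z_k|\to0$ in probability.

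The variable $D$ is a $1$-Lipschitz function of $Z$. By Gaussian concentration, $\E D$ stays bounded and $D^2$ is uniformly integrable. Hence $\E D^2\to0$. The lemma follows from $\max_k|Z_{(k)}-\mu_k|\le D+\E D$.
\end{proof}

\end{document}
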